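# Nested Prospect-Theoretic Policy Gradients Need Exponentially Many Samples Unless the Weight Is Convex or Concave

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods for nested cumulative prospect theory (CPT) estimate a policy gradient from samples. We show that the cost of this step is decided by the shape of the probability weighting function. Let $H=1/(1-\gamma)$ be the effective horizon, and let the utility of gains be linear. For every smooth weight that is neither convex nor concave, estimating the gradient to accuracy $\varepsilon$ requires $\varepsilon^{-\Omega(H)}$ simulator calls, even on average over policies. With fewer calls, no algorithm finds an ascent direction appreciably better than a coin toss. The hard instances are ergodic two-agent network aggregative Markov games of polynomial size, in which the only unknown is one action probability of the neighbor. For weights with a Lipschitz derivative, we prove an upper bound whose exponent matches up to logarithmic factors. If such a weight is convex or concave, polynomially many calls suffice.

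**Keywords:** Multi-Agent Reinforcement Learning, Cumulative Prospect Theory, Policy Gradient, Sample Complexity, Lower Bounds

## 1 Introduction

Risk-sensitive reinforcement learning replaces the expectation in an agent's objective by a nonlinear functional. Applying the functional at every step preserves a Bellman equation, which makes actor-critic methods possible. Tamar et al. [7] developed such methods for coherent risk measures.

Ghaemi et al. [1] extended this approach to CPT agents in network aggregative Markov games (NAMGs). They express the gradient through a subjective steady-state distribution and estimate it from a simulator, without knowing the other agents' policies. Their guarantees are asymptotic. We ask whether they can be strengthened to polynomial sample bounds, for their estimator or any other.

**CPT Background.** A CPT agent ranks the outcomes of a lottery and transforms their cumulative probabilities by a weighting function [2]. With linear utility, convex weights give coherent risk measures of rewards, and concave weights give coherent risk measures of costs. The weights fitted to human choices have an inverse-S shape [2, 3], so they belong to neither class.

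**Contributions.** We show that polynomial bounds stop exactly at these two classes. For games of size $n$ and weights with a Lipschitz derivative, the numbers of simulator calls are as follows. The constants $c,C>0$ depend only on the weight.

| Quantity | Weight | Simulator calls |
|---|---|---|
| Value | any | at most $Cn^3H^4\varepsilon^{-2}$ |
| Gradient | convex or concave | at most $Cn^5H^{10}\varepsilon^{-4}$ (Theorem 2) |
| Gradient | neither | more than $\varepsilon^{-cH}$, with $n\le CH^3\ln(1/\varepsilon)$ (Theorem 1) |
| Gradient | any | at most $n^5(H/\varepsilon)^{CH\ln n}$ (Theorem 3) |

The lower bound needs smoothness only inside $(0,1)$. It therefore also covers the inverse-S weights of Tversky–Kahneman and Prelec.

**Remark 1** (*Application*). The gradient estimation scheme of [1] admits no sample bound polynomial in the size of the game and the horizon. Neither does any replacement, even one that is given all transition probabilities and reward functions.

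## 2 Related Works

In the non-nested formulation, CPT is applied once to the total return. Jie et al. [5] estimate this value from order statistics, and Lepel and Barakat [6] give a gradient estimator with finite-sample guarantees. In the nested formulation [4], CPT is applied at every step. For nested coherent risk, Tamar et al. [7] give a consistent gradient estimator, and Huang et al. [8] relax its sampling requirements. We know of no earlier lower bound that separates nested CPT gradients from coherent ones.

The closest negative results and techniques are the following.

- Lower bounds exponential in the horizon are known for iterated CVaR without a simulator [9] and for recursive entropic risk [10]. They come from rare events and concern values or optimal policies. In our setting, values are learnable from polynomially many samples.
- Wang et al. [11] show that chaotic continuous-state dynamics can make a policy objective fractal. Our games are finite and our objectives are Lipschitz. The instability comes from the agent's preferences.
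- Our lower bound borrows the iterated sawtooth of Telgarsky [12], the two-rail encoding of monotone circuits [14], and the backtracking walk for noisy search of Feige et al. [15]. Its conclusion resembles the shattered gradients of deep networks [13].
- Bourdaud and Meyer [16] and Oswald [17] show that $f\mapsto|f|$ preserves a limited amount of smoothness beyond one derivative. Our general upper bound controls the accumulation of this effect through infinitely many Bellman steps.

**Remark 2** (*Motivation*). A tie between two outcomes can create a kink in the value, even under a convex weight. A lower bound at one policy placed next to a kink would therefore say little. We measure the error on average over policies, which removes this obstruction.

## 3 Preliminaries

### 3.1 Cumulative Prospect Theory

Let $w:[0,1]\to[0,1]$ be continuous and nondecreasing, with $w(0)=0$ and $w(1)=1$. We take the reference point to be $0$ and the gain utility to be $u^+(x)=x$. All rewards are nonnegative, so the loss utility and loss weight play no role. The CPT value of $X\ge0$ is

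$$\rho(X)=\int_0^\infty w(\mathbb P(X>t))\,dt. \tag{1}$$

Suppose $X$ equals $x_o$ with probability $p_o$, for finitely many outcomes $o$. Given an ordering $\nu$ of the outcomes, let $c_o$ be the total probability of those preceding $o$, and set

$$q_o^\nu=w(c_o+p_o)-w(c_o).$$

If $\nu$ lists the $x_o$ in decreasing order, then $\rho(X)=\sum_oq_o^\nu x_o$. We use this formula to extend $\rho$ to signed lotteries in intermediate calculations. The functional $\rho$ is monotone, positively homogeneous, and commutes with adding constants.

### 3.2 Network Aggregative Markov Games

In an NAMG, an agent's reward depends on the others' actions through a weighted sum $\sigma$ of its neighbors' actions. Fix a finite game, one agent with $A\ge2$ actions, and stationary policies for the others.

An *outcome* at state $s$ is a triple $o=(a,\sigma,s_o)$ of an own action, an aggregate and a next state, with $P(\sigma,s_o\mid s,a)>0$. Its reward is $r_o\in[0,1]$. The *size* $n$ is the number of outcomes summed over all states. A simulator call at any chosen $(s,a)$ returns an independent sample of $(\sigma,s_o,r_o)$.

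### 3.3 The Gradient Estimation Problem

A *policy curve* is a family $(\pi_\theta)_{\theta\in[0,1]}$ such that, at each state, $\partial_\theta\pi_\theta(\cdot\mid s)$ is bounded by $2$ and $2$-Lipschitz in the $\ell_1$ norm. Varying one coordinate of a softmax policy is an example. Outcome $o$ has probability $p_o(\theta)=\pi_\theta(a\mid s)P(\sigma,s_o\mid s,a)$.

The nested value is the nonnegative solution of

$$V_\theta(s)=\rho\big(r_o+\gamma V_\theta(s_o)\big),\qquad o\sim p(\theta). \tag{2}$$

The right side is a $\gamma$-contraction in the sup norm, so the solution is unique and lies in $[0,H]$. Write $J(\theta)=V_\theta(s_0)$. We assume $H\ge2$ and $0<\varepsilon\le1/2$.

An estimator knows $w,\gamma,n$, the states, the actions and the curve. It receives $\theta$, calls the simulator adaptively, and returns $\hat g(\theta)$. It is *$\varepsilon$-accurate* if, on every instance,

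$$\int_0^1\mathbb E\,|\hat g(\theta)-J'(\theta)|\,d\theta\le\varepsilon.$$

For a parameter in a cube, upper bounds apply to each partial derivative by Fubini's theorem. Constants denoted by $c$ or $C$, and those hidden in $O(\cdot)$, depend only on $w$.

## 4 Lower Bound for the Nested CPT Policy Gradient

**Assumption 1.** The derivative $w'$ exists and is locally Lipschitz on $(0,1)$.

This allows the infinite endpoint slopes of the conventional CPT weights.

**Theorem 1** (Exponential lower bound). *Let $w$ satisfy Assumption 1 and be neither convex nor concave. There are $c,C,H_0,\varepsilon_0>0$, depending only on $w$, such that for all $H\ge H_0$ and $\varepsilon\le\varepsilon_0$ there exist*

- *an ergodic two-agent NAMG with binary actions and size $n\le CH^3\ln(1/\varepsilon)$,*
- *a policy curve for the first agent, and*
- *policies for the second agent, indexed by $\zeta\in[-1,1]$ and differing at only one state,*

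*with the following property. Let $\zeta$ be uniform and fix any $\theta\in[0,1]$. Then $\mathbb E|J_\zeta'(\theta)|\ge4\varepsilon$. Every algorithm that knows everything except $\zeta$, makes at most $\varepsilon^{-cH}$ calls, and returns a direction $u\in[-1,1]$ satisfies*

$$\big|\mathbb E[uJ_\zeta'(\theta)]\big|\le\varepsilon^{cH}\,\mathbb E|J_\zeta'(\theta)|. \tag{3}$$

*In particular, an $\varepsilon$-accurate estimator needs more than $\varepsilon^{-cH}$ calls.*

**Proof.** We turn the two kinds of curvature of $w$ into approximate maxima and minima. With these we fold the value function many times while losing little of its slope.

*Step 1: two gates.* A *lottery network* is a layered graph. Each node takes the value $\rho$ of a lottery over at most four nodes of the previous layer, where each outcome is that node's value plus a constant shift in $[-6,6]$. A node with one outcome copies or shifts a value.

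Let $|x-y|\le4$ and $m=(x+y)/2$. Choose $p_*$ with $w(p_*)=1/2$. The lottery giving $x+2$ with probability $p_*$ and $y-2$ otherwise has value $m$. Thus one layer can produce $m$, $m+4$ or $m-4$.

Put $\Delta(a,h)=2w(a+h)-w(a)-w(a+2h)$. A continuous midpoint-convex function is convex, so $\Delta$ takes both signs. By shrinking $h$ continuously, we find pairs $(a_\pm,h_\pm)$ with $\Delta(a_\pm,h_\pm)=\pm2\kappa$ for one $\kappa\in(0,1/2]$.

The lottery with outcomes $m+4,x,y,m-4$ and probabilities $a,h,h,1-a-2h$ has value

$$m+\tfrac12\Delta(a,h)|x-y|+4\big(w(a)+w(a+2h)-1\big).$$

A shift removes the last term. Two layers therefore compute either of the gates

$$G_\pm(x,y)=\frac{x+y}{2}\pm\kappa|x-y|,$$

provided $|x-y|\le4$. Their outputs lie between their inputs, and $G_-(x,y)=-G_+(-x,-y)$.

A *circuit* is a composition of these gates and constant shifts. A gate fed twice by the same wire is the identity and is omitted. Circuits commute with adding a constant to all inputs. Scaling all inputs and shifts by a positive factor scales the output by that factor.

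*Step 2: a fast approximate maximum.* We claim that for $D\ge2$ inputs and $0<\delta<1/2$, some circuit of $G_+$ gates outputs a number in

$$[\max-\delta(\max-\min),\ \max],$$

using depth $O(\ln(D/\delta))$ and $O(D\ln^2(D/\delta))$ gates.

Let $q=1/2+\kappa$. Then $G_+(x,y)\ge qx+(1-q)y$, and likewise with $x,y$ exchanged. Take a complete binary tree of these gates, of odd depth $\ell$. Feed a leaf with $x$ if its address has a majority of zeros, and with $y$ otherwise. Choose the constant $\ell$ so that $\mathbb P(\mathrm{Bin}(\ell,q)>\ell/2)\ge7/8$. The output is then at least $\frac78\max+\frac18\min$. Composing two such trees gives a three-input circuit $G_3$ with

$$G_3\ge\tfrac34\max+\tfrac14\min. \tag{4}$$

Repeat inputs so that there are $2^b<2D$ of them. Form an auxiliary graph from a complete binary tree of depth $b$ by attaching a path of $\tau$ edges to each leaf. Set $U_0(v)=x_j$ on leaf $j$ and its path, and $U_0(v)=x_1$ at the remaining vertices. Let $U_t(v)$ be $G_3$ applied to the values $U_{t-1}$ at the neighbors of $v$, repeating a neighbor if necessary.

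Let $x_j$ be a largest input. Let $h(v)$ be the distance from $v$ to the far end of path $j$, minus $\tau$. For $t\le\tau$,

$$x_j-U_t(v)\le(7/8)^t\,2^{h(v)}(\max-\min).$$

This holds at $t=0$, because $U_0(v)=x_j$ whenever $h(v)\le0$. At the far end of path $j$, the left side is zero for all $t\le\tau$. Every other vertex has one neighbor at height $h(v)-1$ and the rest at $h(v)+1$. Hence (4) gives the induction factor $\frac34\cdot\frac12+\frac14\cdot2=\frac78$.

The root has height $b$, so its value at time $\tau=O(\ln(D/\delta))$ proves the claim. Using $G_-$ gives an approximate minimum.

*Step 3: folding.* Let

$$B=\lceil H\rceil,\qquad\delta=\frac1{2B^2},\qquad\lambda=\frac1{1/B-2\delta}=\frac B{1-1/B}.$$

For $x=m+d/2$ and $y=m-d/2$ with $|d|\le2$,

$$\min_{-B\le j\le B}\max\{x-j/B,\ y+j/B\}=m+\tfrac12Z(d),\qquad Z(d)=\operatorname{dist}\big(d,\tfrac2B\mathbb Z\big).$$

Replace the maxima and the minimum by the circuits of Step 2, with relative accuracy $\delta/16$. All wires lie in $[m-2,m+2]$. The output is therefore $m+f(d)/2$, where $f$ is continuous, piecewise linear, and within $\delta$ of $Z$.

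Shift the output by $-\delta/2$, call the resulting circuit $F$, and put $\Phi=\lambda(f-\delta)$. The function $-F(-y,-x)$ is also a circuit, obtained by exchanging the inputs, exchanging $G_+$ and $G_-$, and negating the shifts. The two circuits form a *block* that maps

$$m\pm\frac d2\quad\longmapsto\quad m\pm\frac{\Phi(d)}{2\lambda}. \tag{5}$$

A block has depth $O(\ln B)$ and $O(B\ln^2B)$ gates.

Since $0\le Z\le1/B$, the map $\Phi$ sends $[-2,2]$ into $[-2\delta\lambda,\lambda/B]\subset[-2,2]$. For $0\le i\le B$, we have $\Phi(i/B)\le0$ when $i$ is even and $\Phi(i/B)\ge1$ when $i$ is odd. Thus $\Phi$ crosses $[0,1]$ on each of $B$ consecutive subintervals of $[0,1]$. By induction, its $k$-th iterate $\Phi^k$ has total variation at least $B^k$ on $[0,1]$.

Chain $k\ge1$ blocks, multiplying the shifts of block $i=0,\dots,k-1$ by $\lambda^{-i}$. By (5), the first output is $m+g(d)/2$, where $g=\lambda^{-k}\Phi^k$ satisfies

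$$\sup_{[-2,2]}|g|\le2\lambda^{-k},\qquad\int_0^1|g'|\ge(B/\lambda)^k\ge\gamma^k. \tag{6}$$

All wires remain in $[m-2,m+2]$, so Step 1 implements every gate. After inserting copy nodes, each block is a lottery network with $O(\ln B)$ layers and $O(B\ln^3B)$ nodes.

*Step 4: the game.* Choose $p_0\in(0,1)$ with $w'(p_0)>0$. Using the local inverse of $w$, define

$$\chi(v)=w^{-1}\big(w(p_0)+c_0v\big),\qquad|v|\le2.$$

For a small constant $0<c_0\le1/12$, the range of $\chi$ is a compact subset of $(0,1)$, and $\chi'$ is bounded by $1$ and $1$-Lipschitz.

Both agents have actions $\{0,1\}$, and $\sigma$ is the second agent's action. Layer $0$ consists of three states.

- At $s_1$, the first agent plays $1$ with probability $\chi(\theta)$ and receives its action as reward.
- At $s_2$, it does the same with probability $\chi(-\theta/2)$.
- At $s_3$, the second agent plays $1$ with probability $\chi(2\zeta)$, and the first agent receives $\sigma$.

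All other actions are $0$, and the second agent's rewards are zero. The first agent's policies form a policy curve.

Give these states the network values $\theta$, $-\theta/2$ and $2\zeta$. Layer $1$ averages the first and third, and copies the second. This produces $m\pm d/2$ with $m=\zeta/2$ and $d=\theta+\zeta$. Attach the $k$ blocks, and let $s_0$ be the first output node, in layer $T$. Then $T+k\le C_1k\ln B$ for a constant $C_1$.

Make each node a state whose transitions follow its lottery, regardless of the actions. An edge leaving layer $t\ge1$ with shift $b$ pays $c_0\gamma^t(b+6)\in[0,1]$. The states of layer $0$ move to a restart state $z$. It pays zero and moves to $z$ or $s_0$ with equal probability. After deleting states unreachable from $s_0$, the chain is irreducible and aperiodic under every policy.

By induction using (2), a node $v$ in layer $t$ with network value $y_v$ has

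$$V(v)=\alpha_t+\gamma^{t+1}V(z)+c_0\gamma^ty_v,$$

where $\alpha_t$ does not depend on $v,\theta,\zeta$. Also $V(z)\le\gamma\max\{V(z),V(s_0)\}$, which forces $V(z)\le V(s_0)$. Equation (2) at $z$ then gives $V(z)=\kappa_0V(s_0)$, with

$$\kappa_0=\frac{\gamma w(1/2)}{1-\gamma+\gamma w(1/2)}\in[0,1).$$

Consequently, for each $\theta$ and all but finitely many $\zeta$,

$$J_\zeta'(\theta)=Kg'(\theta+\zeta),\qquad K=\frac{c_0\gamma^T}{2(1-\kappa_0\gamma^{T+1})}. \tag{7}$$

*Step 5: the statistical bound.* For each $\theta$, the range of $\theta+\zeta$ contains $[0,1]$. By (6), (7) and $\gamma\ge e^{-2/H}$,

$$\mathbb E|J_\zeta'(\theta)|\ge\tfrac K2(B/\lambda)^k\ge\tfrac{c_0}4B^{-2C_1k/H}. \tag{8}$$

Only calls at $s_3$ depend on $\zeta$. An algorithm making at most $N$ calls is therefore a randomized function of $N$ independent Bernoulli variables with mean $\xi=\chi(2\zeta)$. Let $\psi(\zeta)=\mathbb E[u\mid\zeta]$. Differentiating the likelihood and applying Cauchy–Schwarz gives

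$$|\psi'(\zeta)|\le2\sqrt{\frac N{\xi(1-\xi)}}\le C\sqrt N.$$

Integrate by parts, and use (6) and the first inequality in (8):

$$\begin{aligned}
\big|\mathbb E[uJ_\zeta'(\theta)]\big|&=\frac K2\left|\int_{-1}^1\psi(\zeta)g'(\theta+\zeta)\,d\zeta\right|\\
&\le CK\lambda^{-k}(1+\sqrt N)\le C(1+\sqrt N)B^{-k}\,\mathbb E|J_\zeta'(\theta)|.
\end{aligned} \tag{9}$$

Set $c=1/(16C_1)$, and let $k$ be the largest integer with $B^k\le\varepsilon^{-4cH}$. For large $H_0$ we have $B\le\varepsilon^{-2cH}$, so $k\ge1$ and $B^k\ge\varepsilon^{-2cH}$.

The right side of (8) is at least $c_0\sqrt\varepsilon/4$, which is at least $4\varepsilon$ for $\varepsilon\le\varepsilon_0=(c_0/16)^2$. For $N\le\varepsilon^{-cH}$ and large $H_0$, (9) implies (3). The size is $O(kB\ln^3B)\le CH^3\ln(1/\varepsilon)$.

Finally, given an estimate $\hat g$, let $u\in\{-1,1\}$ be its sign. Then $|\hat g-J'|\ge(|J'|-uJ')/2$, so the mean error is at least $2\varepsilon(1-\varepsilon^{cH})>\varepsilon$ for large $H_0$. Averaging over $\theta$ shows that $\varepsilon$-accuracy fails for some $\zeta$. ∎

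**Remark 3** (*Scope*). Theorem 1 applies within Assumptions 1–3 of [1]. Take linear utilities, the loss weight $1-w(1-p)$, and

$$w(p)=p+\alpha p(1-p)(1-2p),\qquad0<\alpha\le1.$$

This weight can be arbitrarily close to the identity. The hard games do not have the Lipschitz gradients required by Assumption 5 of [1]. The theorem concerns gradients, and it does not say that good policies are hard to find by other means.

## 5 Upper Bounds for Gradient Estimation

The upper bounds use the global smoothness assumed in [1].

**Assumption 2.** For some $L\ge1$, the derivative $w'$ is bounded by $L$ and $L$-Lipschitz on $[0,1]$.

By (1), changing the probabilities of a lottery in $[0,H]$ from $p$ to $\tilde p$ changes its value by at most $LH\|p-\tilde p\|_1$. Contraction gives

$$\|V-\tilde V\|_\infty\le LH^2\max_s\|p(\cdot\mid s)-\tilde p(\cdot\mid s)\|_1. \tag{10}$$

In particular, $V_\theta$ is $2LH^2$-Lipschitz in $\theta$.

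A dyadic interval of *level $k$* is $[i2^{-k},(i+1)2^{-k}]\subset[0,1]$. The operator $E_k$ replaces a function by its average on each such interval.

> **Algorithm 1: Dyadic Gradient Estimation**
>
> 1. Call the simulator $N_0$ times at each $(s,a)$.
> 2. Let $\hat J$ be the value given by (2) in the empirical model.
> 3. Find a level-$k$ interval $[l,r]$ containing $\theta$.
> 4. Return $2^k(\hat J(r)-\hat J(l))$.

Each of the $n$ empirical probabilities has mean absolute error at most $N_0^{-1/2}$. By (10),

$$\mathbb E\sup_\theta|\hat J(\theta)-J(\theta)|\le LH^2nN_0^{-1/2}.$$

There are at most $nN_0$ calls, which proves the value bound in Section 1. The exact difference quotient is $E_kJ'$. Hence

$$\|J'-E_kJ'\|_1\le\varepsilon/2\quad\Longrightarrow\quad Cn^3H^44^k\varepsilon^{-2}\text{ calls suffice}. \tag{11}$$

It remains to choose $k$. We first record two facts about rankings.

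**Changing a ranking.** Suppose adjacent outcomes $o,o'$ are preceded by probability $a$, and $x_o<x_{o'}$. Exchanging them changes $\sum_oq_o^\nu x_o$ by

$$(x_{o'}-x_o)\big[w(a+p_o)+w(a+p_{o'})-w(a)-w(a+p_o+p_{o'})\big]. \tag{12}$$

The bracket is at most $Lp_op_{o'}$ in absolute value. Bubble sort exchanges each inverted pair once, so

$$\Big|\rho(X)-\sum_oq_o^\nu x_o\Big|\le L\sum_{(o,o')\text{ inverted in }\nu}p_op_{o'}|x_o-x_{o'}|. \tag{13}$$

**Freezing a ranking.** Fix an ordering at every state, and denote the collection by $\nu$. The weights $q_o^\nu(\theta)$ define a stochastic matrix $Q_\theta^\nu$ on the states. The matrix $R_\theta^\nu=(I-\gamma Q_\theta^\nu)^{-1}$ is nonnegative, with row sums $H$. Let $V_\theta^\nu$ be the expected discounted reward under these weights.

Differentiating the definition of $q_o^\nu$ gives $|(q_o^\nu)'|\le2Lp_o+L|p_o'|$. These bounds sum to at most $4L$ at each state, and each $(q_o^\nu)'$ is $12L$-Lipschitz. Moreover,

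$$(V^\nu)'=R^\nu\Big[\sum_{o\text{ at }s}(q_o^\nu)'\big(r_o+\gamma V^\nu(s_o)\big)\Big]_s,\qquad(R^\nu)'=\gamma R^\nu(Q^\nu)'R^\nu. \tag{14}$$

In the sup norm and its operator norm, it follows that

$$\|(V^\nu)'\|\le4LH^2,\qquad\|(R^\nu)'\|\le4LH^2,\qquad\operatorname{Lip}\big((V^\nu)'\big)\le CnH^3. \tag{15}$$

Let $\nu(\theta)$ sort the numbers $r_o+\gamma V_\theta(s_o)$, with a fixed rule for ties. Then $V_\theta=V_\theta^{\nu(\theta)}$. There are finitely many rankings, and a Lipschitz function has derivative zero almost everywhere on its zero set. Thus, for almost every $\theta$, the derivative $V_\theta'$ is given by (14) with $\nu=\nu(\theta)$.

**Remark 4** (*The subjective distribution*). Row $s_0$ of $R^{\nu(\theta)}_\theta$ is the rank-dependent form of the subjective occupation measure $\eta$ of [1]. In the games of Theorem 1, (14) reads $J'=c_0\big(\eta(s_1)-\eta(s_2)/2\big)$. So this measure is itself exponentially hard to estimate, although the actual Markov chain is known.

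### 5.1 Convex and Concave Weights

**Theorem 2** (Polynomial upper bound). *Under Assumption 2, if $w$ is convex or concave, Algorithm 1 is $\varepsilon$-accurate with $Cn^5H^{10}\varepsilon^{-4}$ calls.*

**Proof.** If $w$ is concave, (12) is nonnegative, so $\rho(X)=\max_\nu\sum_oq_o^\nu x_o$. Hence $V\ge V^\nu$ for every $\nu$, and $J=\max_\nu V^\nu(s_0)$. By (15), the function $J+CnH^3\theta^2$ is convex. Since $|J'|\le2LH^2$, the total variation of $J'$ is $O(nH^3)$. For convex $w$, the same argument applies to $-J$.

Therefore $\|J'-E_kJ'\|_1\le CnH^32^{-k}$. Apply (11) with $2^k$ of order $nH^3/\varepsilon$. ∎

### 5.2 General Weights

Truncating the horizon does not directly help here, since a tiny change in values can change the rankings and hence the gradient. We instead show that fine-scale oscillation of the gradient decays by a constant factor over every sufficiently long range of scales.

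**Theorem 3** (Nearly matching upper bound). *Under Assumption 2, Algorithm 1 is $\varepsilon$-accurate with*

$$n^5(H/\varepsilon)^{CH\min\{\ln n,\ H\ln A\}}$$

*calls.*

**Proof.** Set $\beta=\max\{2,\min\{\ln n,\,2H\ln(LA)\}\}$. Norms of functions are taken in $L^\beta[0,1]$. Each ordered pair of outcomes at one state has a *gap*

$$d(\theta)=r_o+\gamma V_\theta(s_o)-r_{o'}-\gamma V_\theta(s_{o'}).$$

There are at most $n^2$ gaps, and each is $4LH^2$-Lipschitz. Let $U_k(d)$ be the union of the level-$k$ intervals containing a zero of $d$. We derive a joint recursion for

$$\varphi_k=\max_s\|V'(s)-E_kV'(s)\|,\qquad b_k=\max_d\|d'\mathbf 1_{U_k(d)}\|.$$

*Step 1: propagation through the subjective chain.* For an array $y$ indexed by gaps, define the vector

$$\mathcal K_\theta[y]=R_\theta^{\nu(\theta)}\Big[\sum_{o,o'\text{ at }s}p_o(\theta)p_{o'}(\theta)y_{oo'}\Big]_s.$$

For nonnegative functions $Y_d(\theta)$, every coordinate satisfies

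$$\big\|\mathcal K_\theta[Y(\theta)](s)\big\|\le9H\max_d\|Y_d\|. \tag{16}$$

If $\beta\ge\ln n$, this follows from $\mathcal K_\theta[Y]\le H\max_dY_d$ and $n^{2/\beta}\le e^2$.

Otherwise $\beta\ge2H\ln(LA)$. Let $\bar p_o$ be the outcome probabilities under the uniform policy. Then $p_o\le A\bar p_o$ and $q_o^\nu\le LA\bar p_o$. Expand $R=\sum_t\gamma^tQ^t$. Apart from the factor $\gamma^t$, term $t$ averages $Y$ under a probability measure bounded by $(LA)^tA^2$ times a probability measure independent of $\theta$. By Jensen's inequality, its norm is at most

$$\gamma^t\big((LA)^tA^2\big)^{1/\beta}\max_d\|Y_d\|\le e^{1/H}e^{-t/(2H)}\max_d\|Y_d\|.$$

Summing over $t$ proves (16).

*Step 2: a first-order expansion.* Take $\theta$ at which (14) gives $V'_\theta$, and let $\nu=\nu(\theta)$. For any $t$, we have $V_t-V_t^\nu=R_t^\nu e(t)$. Here $e_s(t)$ is the difference inside the absolute value in (13), for the lottery $r_o+\gamma V_t(s_o)$ at state $s$.

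The gap of an inverted pair vanishes between $\theta$ and $t$, so it satisfies $|d(t)|\le4LH^2|t-\theta|$. By (15), replacing $R_t^\nu$ and $p(t)$ by their values at $\theta$ in the bound from (13) costs at most $CH^4(t-\theta)^2$. Expanding $V_t^\nu$ by (15) gives, in every coordinate,

$$|V_t-V_\theta-(t-\theta)V_\theta'|\le L\mathcal K_\theta\big[|d(t)|\mathbf 1\{d\text{ vanishes between }\theta\text{ and }t\}\big]+CnH^4(t-\theta)^2. \tag{17}$$

For a dyadic interval $I$ with midpoint $t_I$, put

$$a_I=\frac{12}{|I|^3}\int_I(t-t_I)V_t\,dt,\qquad X_I(d)=\frac{\mathbf 1\{d\text{ has a zero in }I\}}{|I|^2}\int_I|d|.$$

The first formula returns the slope of an affine function, and its kernel is bounded by $6|I|^{-2}$. Integrating (17) shows that, for almost every $\theta\in I$,

$$|a_I-V_\theta'|\le6L\mathcal K_\theta[X_I]+CnH^4|I|. \tag{18}$$

*Step 3: summing over scales.* Let $Y_k(d)(\theta)$ be the sum of $X_I(d)$ over dyadic intervals $I\ni\theta$ of level at least $k$. We claim that

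$$\|Y_k(d)\|\le4\beta\,\|d'\mathbf 1_{U_k(d)}\|. \tag{19}$$

Let $\mathcal Mf(t)$ be the supremum of the averages of $|f|$ over dyadic intervals containing $t$. Doob's inequality states that $\|\mathcal Mf\|_{L^r}\le\frac r{r-1}\|f\|_{L^r}$ for $r>1$.

Fix a non-dyadic $t$ with $d(t)\ne0$. Consider the intervals of level at least $k$ that contain $t$ and a zero of $d$. If there are any, there is a smallest one, $I(t)\subset U_k(d)$. Their reciprocal lengths sum to at most $2/|I(t)|$, and $|d(t)|\le\int_{I(t)}|d'|$.

For $\psi\ge0$, summing over these intervals gives

$$\int Y_k(d)\psi=\int|d(t)|\sum_I\frac1{|I|^2}\Big(\int_I\psi\Big)dt\le2\int\mathcal M(d'\mathbf 1_{U_k(d)})\,\mathcal M\psi.$$

Apply Hölder's inequality. Doob's constant is at most $2$ in $L^\beta$ and equals $\beta$ in the dual space, so duality proves (19).

Now average (18) over the levels $k,\dots,k+M-1$. The average $\bar a$ of the slopes $a_I$ is constant on level-$(k+M)$ intervals. Hence $\|V'(s)-E_{k+M}V'(s)\|\le2\|V'(s)-\bar a(s)\|$. By (16) and (19),

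$$\varphi_{k+M}\le\frac{432LH\beta}M\,b_k+CnH^42^{-k}. \tag{20}$$

*Step 4: many zeros force oscillation.* Fix a gap $d$ and a level-$k$ interval $I$ containing a zero. Let $a$ be the mean of $d'$ on $I$. Suppose that $\ell$ of its level-$(k+M)$ subintervals contain zeros.

If $\ell\le2$, Jensen's inequality gives

$$|a|^\beta\ell2^{-k-M}\le2^{1-M}\int_I|d'|^\beta.$$

If $\ell\ge3$, two zeros are at distance at least $(\ell-2)2^{-k-M}\ge\ell2^{-k-M}/3$. Between them $d'$ has mean zero, so

$$|a|^\beta\ell2^{-k-M}\le3\int_I|d'-a|^\beta.$$

Summing over $I$ bounds $\|(E_kd')\mathbf 1_{U_{k+M}(d)}\|^\beta$. Since $\|d'-E_kd'\|\le2\varphi_k$ and $1+3^{1/\beta}\le3$, the triangle inequality gives

$$b_{k+M}\le6\varphi_k+2^{(1-M)/\beta}b_k. \tag{21}$$

*Step 5: contraction.* Take $M=\lceil48\cdot432LH\beta\rceil$ and $\Psi_k=b_k+12\varphi_k$. Equations (20) and (21) yield

$$\Psi_{k+M}\le\tfrac12\Psi_k+CnH^42^{-k}.$$

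Also $\Psi_k\le CH^2$ for all $k$. Therefore

$$\Psi_{k_0+iM}\le CH^22^{-i}+CnH^42^{-k_0}.$$

Choose $2^{k_0}$ of order $nH^4/\varepsilon$ and $i$ of order $\ln(H/\varepsilon)$, so that the right side is at most $\varepsilon/2$. For $k=k_0+iM$, we obtain $\|J'-E_kJ'\|_1\le\varphi_k\le\varepsilon/2$ and $2^k\le n(H/\varepsilon)^{CH\beta}$. Now (11) proves the theorem. ∎

## 6 Numerical Example

The gates behind Theorem 1 can be checked by hand. Take the inverse-S weight $w(p)=2p-3p^2+2p^3$. Its values at $1/4$, $1/2$ and $3/4$ are $11/32$, $16/32$ and $21/32$.

Let $|x-y|\le4$ and $m=(x+y)/2$, and give $x$ and $y$ probability $1/4$ each. The remaining probability goes to a third outcome.

| Third outcome | Weight on $\max(x,y)$ | Weight on $\min(x,y)$ | CPT value |
|---|---|---|---|
| $m-4$ | $11/32$ | $5/32$ | $m+\frac3{32}\lvert x-y\rvert-2$ |
| $m+4$ | $5/32$ | $11/32$ | $m-\frac3{32}\lvert x-y\rvert+2$ |

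The same agent favors the better of two outcomes in one context and the worse in the other. A convex or concave weight permits only one of these behaviors, which is why it cannot fold the value function repeatedly.

## 7 Conclusion and Future Works

For linear gain utility and weights with a Lipschitz derivative, nested CPT gradients can be estimated from polynomially many samples exactly when the weight is convex or concave. For every other such weight, the cost on games of polynomial size is exponential in the horizon, and our bounds determine the exponent up to logarithmic factors.

We leave open whether the factor $\ln n$ in Theorem 3 can be removed, and whether the upper bounds extend to nonlinear utilities or infinite endpoint slopes. The hard games use finely tuned rewards, so another question is how much random perturbation restores a polynomial bound.
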